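\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\ud}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\epsilon}
\newcommand{\dhh}{d_{\mathrm{Hell}}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Mod}{Mod}
\DeclareMathOperator{\cp}{cap}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{asp}[theorem]{Assumption}
\numberwithin{equation}{section}

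\begin{document}

\title{Uncertainty quantification for planar Darcy flow\\
with priors slightly rougher than the free field}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Bayesian recovery of the permeability in a two-dimensional Darcy model without sources, where the flow is driven by constant pressures in two reservoirs. The log permeability is the Karhunen--Lo\`eve truncation, at wavenumber $N$, of a draw from $\cN(0,\gamma^2(-\Delta)^{-s})$ on the torus. The standard theory needs $s>1$. The value $s=1$ gives the Gaussian free field, and for $s<1$ the pointwise variance grows like a power of $N$.

We prove that for each $\gamma>0$ there is a non-explicit $s_*<1$ such that the problem does not degenerate when $s_*\le s\le1$. With no renormalization, and uniformly in $N$, the logarithm of the total flux is bounded in mean square and the pressure is H\"older continuous in mean down to the cutoff scale.

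In this range of $s$, the posteriors given finitely many noisy values of the pressure or the log flux are locally Lipschitz in the data, uniformly in $N$. They converge along subsequences, together with the mean and covariance of the pressure, and the limits differ from the prior for almost all data. Flux measurements across many small annuli recover a draw from the prior in $H^{-1}$ at an algebraic rate which is uniform in the truncation. We do not prove that the limit is independent of the subsequence.
\end{abstract}

\section{Introduction}\label{sec:intro}

Log normal random fields are the usual model for the permeability of an aquifer. Dashti and Stuart \cite{DS11} showed how to condition such a model on measurements of the flow. For the prior $\cN(0,(-\Delta)^{-s})$ on the log permeability, with $s>d/2$, they proved that the posterior is well-posed and is the limit of its Karhunen--Lo\`eve truncations. Truncation of the forward problem is studied in \cite{Cha12,CD13}. All of this work uses the H\"older continuity of draws from the prior, which fails when $s\le d/2$. The truncated problem, which is the one solved in practice, makes sense for every $s$. It is therefore natural to ask whether anything of it survives refinement when $s<d/2$. We show that in the plane, for flow driven from the boundary and $s$ slightly below $d/2$, the answer is yes.

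Let $\TT^2=(\R/2\pi\Z)^2$. We call $D=\TT^2\setminus(\Omega_0\cup\Omega_1)$ \emph{admissible} if it is connected and the reservoirs $\Omega_0,\Omega_1$ are disjoint closures of non-empty connected open sets with smooth boundary. A smooth planar region with one well removed is an example. For smooth $v$ let $p=p_D(\cdot\,;v)$ solve
\begin{equation}\label{eq:pde}
\begin{array}{rl}
-\nabla\cdot(\e^{v}\nabla p)=0,&x\in D,\\
p=i,&x\in\Omega_i,\quad i=0,1.
\end{array}
\end{equation}
The total flux between the reservoirs is
$$Q_D(v)=\int_D\e^v|\nabla p|^2\,\ud x,$$
and this is the least energy of a function with the given values on $\Omega_0$ and $\Omega_1$.

Fix $\gamma>0$ and take the prior $\mu_0=\cN(0,\gamma^2(-\Delta)^{-s})$, $s>0$, on the space $X$ of elements of $H^{-1}(\TT^2)$ with zero average. Let $u^N=P^Nu$ be the projection of $u\sim\mu_0$ onto the Fourier modes with $|k|_\infty\le N$. The data are
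\begin{equation}\label{eq:obs}
y=\cG^N(u)+\xi,\qquad \cG^N(u)=\bigl(l_1(u^N),\dots,l_K(u^N)\bigr),
\end{equation}
where $K\ge1$, the noise $\xi\sim\cN(0,\Sigma)$ is non-degenerate and independent of $u$, and each $l_j$ is one of the following, for some admissible $D_j$:
\begin{itemize}
\item[a)] a pressure value, $l_j(v)=p_{D_j}(x_j;v)$ with $x_j\in D_j$;
\item[b)] a log flux, $l_j(v)=\log Q_{D_j}(v)$.
\end{itemize}
The posterior $\mu^{y,N}$ is given by
\begin{equation}\label{eq:post}
\frac{\ud\mu^{y,N}}{\ud\mu_0}(u)=\frac{L_y(\cG^N(u))}{Z^N(y)},\qquad
L_y(g)=\exp\Bigl(-\frac12\bigl|\Sigma^{-1/2}(y-g)\bigr|^2\Bigr).
\end{equation}
We write $\nu^{y,N}$ for the finite dimensional law of $u^N$ under $\mu^{y,N}$.

When $s<1$ the variance of $u^N(x)$ has order $N^{2(1-s)}$. The contrast of the medium then exceeds every power of $N$, and the Gaussian Poincar\'e inequality, applied directly, bounds the variance of the log flux only by a multiple of $N^{2(1-s)}$. Our main estimate, Theorem \ref{t:forward}, is that nevertheless
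$$\sup_N\ \bbE\,\bigl|\log Q_D(u^N)\bigr|^2<\infty\qquad\text{for } s_*\le s\le1,$$
where $s_*=s_*(\gamma)<1$ is not explicit. It comes with a modulus of continuity in mean for the pressure. For these $s$ we deduce that the posteriors are well-posed uniformly in $N$ and have subsequential limits which still depend on the data (Theorem \ref{t:post}). We also show that flux data of growing resolution determine a draw from the prior (Theorem \ref{t:contr}).

The closest earlier results concern the forward problem for log-correlated fields, which in our notation is the case $s=1$. Biskup, Ding and Goswami \cite{BDG20} proved that effective resistances for the exponential of the lattice free field are $N^{o(1)}$ at every amplitude. Ding and Wang \cite{DW24} proved tightness results at small amplitude. Armstrong, Bou-Rabee and Kuusi \cite{ABK26} constructed a unique scaling limit of the diffusion at weak disorder, in every dimension $d\ge2$. Where it applies, their conclusion is much stronger than compactness. Their method compares the operator with a Laplacian at each scale. For $s<1$ the disorder at length $r$ has size $\gamma r^{s-1}$, which is unbounded as $r\to0$ however small $\gamma$ is, so that no such comparison is available. Strong disorder is usually described through percolation \cite{AHL71}, but that description loses powers of $N$ in the flux.

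Our proof has two parts. The first is a Russo--Seymour--Welsh estimate for conductances which is uniform in the scale and in $s$. It uses planar duality \cite{Kel64} and follows the scheme of Tassion \cite{Tas16}, which was adapted to resistances in \cite{BDG20}. It produces annuli which shield their interior from the flow. The second part is a martingale bound on the variance. We reveal the noise in a random order, chosen so that many annuli around the point being revealed are still unexplored. This plays the role of the revealment estimates of percolation theory \cite{SS10}, which have been applied to strongly correlated Gaussian fields in \cite{Mui22}.

Section \ref{sec:bayes} gives a general criterion for truncated posteriors to have informative limits. Section \ref{sec:est} contains the estimates on flux and pressure, and Section \ref{sec:post} applies them to the inverse problem. Open questions are listed in Section \ref{sec:concl}. Appendix A proves the properties of the truncated prior that we use.

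\section{Bayesian inverse problems without a limiting observation operator}\label{sec:bayes}

The approximation theory in \cite{DS11,St10} compares $\cG^N$ with a limiting map $\cG$. We have no such map, and use the following conditions instead. In this section $\cG^N:X\to\R^K$ are arbitrary measurable maps and $u\sim\mu_0$.

\begin{asp}\label{asp}
\begin{itemize}
\item[(i)] $\sup_N\bbE|\cG^N(u)|^2<\infty$.
\item[(ii)] There is no subsequence along which the laws of $\cG^N(u+h)$ converge to one and the same limit for every smooth $h\in X$.
\end{itemize}
\end{asp}

By (i), every subsequence has a further subsequence along which $(u,\cG^N(u))$ converges in law to a pair $(u,G)$. The vector $G$ need not be a function of $u$. We define
\begin{equation}\label{eq:lim}
\frac{\ud\mu^y}{\ud\mu_0}(u)=\frac{\bbE[L_y(G)\mid u]}{\bbE L_y(G)}.
\end{equation}

\begin{theorem}\label{t:abs}
Let Assumption \ref{asp} hold.
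\begin{itemize}
\item[i)] For $|y|,|y'|\le R$ there is $C=C(R)$, independent of $N$, such that $\ud\mu^{y,N}/\ud\mu_0\le C$ and $\dhh(\mu^{y,N},\mu^{y',N})\le C|y-y'|$. The same bounds hold for $\mu^y$.
\item[ii)] Along the subsequence defining $G$, both $\mu^{y,N}$ and $\nu^{y,N}$ converge weakly on $X$ to $\mu^y$, for every $y$.
\item[iii)] $\mu^y\ne\mu_0$ for Lebesgue almost every $y$.
\end{itemize}
\end{theorem}

\begin{proof}
Jensen's inequality and Assumption \ref{asp}(i) give $c(R)\le Z^N(y)\le1$. Also $L_y(g)^{1/2}$ is bounded by one and is Lipschitz in $y$, uniformly in $g$. By the conditional Minkowski inequality the same is true of $\bbE[L_y(G)\mid u]^{1/2}$. This proves (i). Part (ii) holds because $L_y$ is bounded and continuous and $u^N\to u$ in $X$.

For smooth $h$ the Cameron--Martin density $\varrho_h$ of the shift by $h$ is continuous on $X$ and square integrable. Hence, for bounded continuous $\psi$,
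$$\bbE\psi(\cG^N(u+h))=\bbE[\psi(\cG^N(u))\varrho_h(u)]\to\bbE[\psi(G)\varrho_h(u)].$$
If $G$ were independent of $u$, the limit would not depend on $h$, contrary to Assumption \ref{asp}(ii). So there is a bounded $f$ with $\bbE f(u)=0$ for which the signed measure $\bbE[f(u);G\in\cdot\,]$ is not zero. Its Gaussian convolution $y\mapsto\bbE[f(u)L_y(G)]$ is real analytic and not identically zero. Thus $\int f\,\ud\mu^y\ne0$ for almost every $y$.
\end{proof}

\section{Estimates on the flux and the pressure}\label{sec:est}

We write $B(z,r)$ for an open ball, $A(z;a,b)=\{x:a\le|x-z|\le b\}$, and $\osc_Sf=\sup_Sf-\inf_Sf$. Distances are those of the torus, and the centre $z$ is often omitted.

\begin{theorem}\label{t:forward}
For every $\gamma>0$ there are $s_*\in(0,1)$ and $\eta>0$ with the following property. For every admissible $D$ there is $C=C(\gamma,D)$ such that, for all $s\in[s_*,1]$ and $N\ge1$,
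\begin{equation}\label{eq:flux}
\bbE\,|\log Q_D(u^N)|^2\le C.
\end{equation}
Moreover $p^N=p_D(\cdot\,;u^N)$ satisfies, for all $z\in\TT^2$ and $1/N\le r\le1$,
\begin{equation}\label{eq:flat}
\bbP\Bigl(\osc_{B(z,r)}p^N>\exp\bigl(-\eta\, r^{-(1-s)/4}\log(1/r)\bigr)\Bigr)\le Cr^\eta .
\end{equation}
In particular $\bbE\osc_{B(z,r)}p^N\le Cr^\eta$.
\end{theorem}

The proof occupies the rest of the section. Put
$$\eps=1-s\in[0,1/10],\qquad \sigma_r=r^{-\eps}.$$
Constants may depend on $\gamma$ and on the parameters indicated, but never on $N$, $s$, the scale or the position. Independence of $s$ is essential, since $\eps$ is chosen small at the end.

\subsection{Deterministic estimates}

In this subsection $v$ is any smooth function. Let $\cp_v(z,r)$ be the flux $Q(v)$ for the annulus $r<|x-z|<2r$. Its potential $\theta_v$ equals $0$ on $B(z,r)$ and $1$ outside $B(z,2r)$. A \emph{circuit} of an annulus is a Jordan curve in it which surrounds the centre. Almost every level set of $\theta_v$ with level in $(0,1)$ contains a smooth circuit.

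For a family $\Gamma$ of simple polygonal paths or circuits, define the weighted modulus
$$\Mod_v\Gamma=\inf\Bigl\{\int\e^v\rho^2\,\ud x:\ \rho\ge0\text{ continuous},\ \int_\ell\rho\ge1\text{ for all }\ell\in\Gamma\Bigr\}.$$
Both $\log\Mod_v\Gamma$ and $\log Q_D(v)$ are increasing in $v$, increase by $b$ when a constant $b$ is added to $v$, and depend only on $v$ in the closed region concerned. We say that $\Gamma_1,\dots,\Gamma_m$ \emph{glue to} $\Gamma$ if every union $\ell_1\cup\dots\cup\ell_m$, with $\ell_i\in\Gamma_i$, contains a member of $\Gamma$. The next lemma collects classical facts; discrete analogues are used in \cite{BDG20}.

\begin{lemma}\label{l:mod}
\begin{itemize}
\item[i)] $\Mod_v\bigcup_i\Gamma_i\le\sum_i\Mod_v\Gamma_i$ for finite unions.
\item[ii)] If $\Gamma_1,\dots,\Gamma_m$ glue to $\Gamma$, then $\Mod_v\Gamma\ge m^{-2}\min_i\Mod_v\Gamma_i$.
\item[iii)] The circuits of $A(z;r,2r)$ have modulus $1/\cp_{-v}(z,r)$. Any family of paths which cross this annulus has modulus at most $\cp_v(z,r)$.
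\item[iv)] If $\Gamma,\Gamma'$ are the horizontal and vertical crossings of a square, then $\Mod_v\Gamma\cdot\Mod_{-v}\Gamma'\ge1$.
\end{itemize}
\end{lemma}

\begin{proof}
For (i) take the maximum of the test functions. For (ii), if $\rho$ is a test function for $\Gamma$, then $m\rho$ is one for some $\Gamma_i$. Otherwise we could choose every $\ell_i$ with $\rho$-length less than $1/m$.

For (iii), the flux of $\e^{-v}\nabla\theta_{-v}$ through each circuit is $\cp_{-v}$. The choice $\rho=\e^{-v}|\nabla\theta_{-v}|/\cp_{-v}$ gives the upper bound for circuits, and $\rho=|\nabla\theta_v|$ gives the one for paths. These functions extend continuously off the annulus at arbitrarily small cost. Conversely, a test function for circuits satisfies $1\le\int\rho|\nabla\theta_{-v}|$ by the coarea formula, and we apply the Cauchy--Schwarz inequality.

For (iv), let $\rho,\rho'$ be test functions. Let $f$ be the $\rho$-distance in the square from the left side and $g$ the $\rho'$-distance from the bottom. The Lipschitz map $(f\wedge1,g\wedge1)$ sends each side into the corresponding side of $[0,1]^2$, so it is onto. Hence $1\le\int|\nabla f||\nabla g|\le\int\rho\rho'$, and we apply Cauchy--Schwarz again.
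\end{proof}

Write $R^-=A(z;r,2r)$ and $R^+=A(z;4r,8r)$, and set
$$\Theta_r(v)=\log\cp_v(z,r)+\log\cp_{-v}(z,4r).$$
This is negative when $R^-$ insulates and $R^+$ conducts well along its circuits. It is unchanged when a constant is added to $v$. More generally,
\begin{equation}\label{eq:shift}
\Theta_r(v+h)-\Theta_r(v)\le\sup_{R^-}h-\inf_{R^+}h\le\osc_{A(r,8r)}h .
\end{equation}
For admissible $D$ let $r_D=\frac1{20}\min\{\dist(\Omega_0,\Omega_1),\diam\Omega_0,\diam\Omega_1\}$. With $p=p_D(\cdot\,;v)$, put $\cE(S)=\int_S\e^v|\nabla p|^2$.

\begin{lemma}\label{l:det}
For every $z\in\TT^2$ and $r\le r_D$,
\begin{equation}\label{eq:decay}
\cE(B(r))\le\e^{\Theta_r(v)}\cE(B(8r)),\qquad
\osc_{B(r)}p\le\e^{\Theta_r(-v)/2}\osc_{B(8r)}p .
\end{equation}
Suppose that finitely many balls $B(z_i,r)$ cover a path from $x$ to $x'$, and that finitely many balls $B(z_j',r)$, whose doubles miss $\Omega_1$, cover $\partial\Omega_0$. Then
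\begin{equation}\label{eq:chain}
|p(x)-p(x')|\le Q_D(v)^{1/2}\sum_i\cp_{-v}(z_i,r)^{1/2},\qquad
Q_D(v)\le\sum_j\cp_v(z_j',r).
\end{equation}
\end{lemma}

\begin{proof}
Let $t\le4r_D$. The closure of $B(2t)$ meets at most one reservoir and contains neither. We claim that
\begin{equation}\label{eq:ab}
\cE(B(t))\le\cp_v(z,t)\,(\osc_{B(2t)}p)^2,\qquad
(\osc_{B(t)}p)^2\le\cp_{-v}(z,t)\,\cE(B(2t)).
\end{equation}
Let $\omega=\osc_{B(2t)}p$. Let $b$ be a value of $p$ on the closed ball, chosen equal to $i$ if that ball meets $\Omega_i$. In $B(2t)$ replace $p$ by
$$\max\{b-\omega\theta_v,\min\{p,b+\omega\theta_v\}\}.$$
This function agrees with $p$ on $\partial B(2t)$ and on the reservoirs, and is constant on $B(t)$. On the annulus its squared gradient is at most $|\nabla p|^2+\omega^2|\nabla\theta_v|^2$. Minimality of $p$ gives the first inequality.

A reservoir which meets the interior of a circuit $\ell$ of $A(t,2t)$ also meets $\ell$. The maximum principle therefore gives $\osc_{B(t)}p\le\osc_\ell p$. Integrating over the level sets of $\theta_{-v}$ yields $\osc_{B(t)}p\le\int|\nabla p||\nabla\theta_{-v}|$, and the second inequality follows by Cauchy--Schwarz.

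Combining \eqref{eq:ab} for $t=r$ and $t=4r$ proves \eqref{eq:decay}. The first bound in \eqref{eq:chain} follows by summing oscillations. For the second, use the competitor equal to $0$ on $\Omega_0$ and elsewhere to the minimum of the potentials of the annuli about the $z_j'$.
\end{proof}

\subsection{Shielding annuli}

Let $W$ be white noise on $\TT^2$. We realize the truncated field as
$$u^N=q*W,\qquad q(x)=\frac{\gamma}{4\pi^2}\sum_{0<|k|_\infty\le N}|k|^{-s}\e^{ik\cdot x}.$$
For a Borel set $S$ let $u_S=q*(\mathbf 1_SW)$, and let $\cF_S$ be generated by the noise in $S$. For $r\ge1/N$ let
$$v_r=u^N-u^{1/r}$$
be the part of the field below length $r$. Its law is invariant under translations, the symmetries of the square lattice, and change of sign. For a random variable, $Y=\cO(b)$ means $\bbE\exp(Y^2/(Cb)^2)\le2$. Such bounds can be added, since they are bounds in an Orlicz norm. Finally put $S^-=A(z;r/2,3r)$ and $S^+=A(z;3r,9r)$. The following lemma is proved in Appendix A.

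\begin{lemma}\label{l:prior}
There are $\eps_0\in(0,1/10]$, $r_0\in(0,1/100]$ and $N_0\ge4$ such that the following hold for $\eps\le\eps_0$ and $1/N\le r\le t\le1/10$.
\begin{itemize}
\item[i)] $\osc_{B(8r)}u^{1/t}=\cO(\sigma_t\,r/t)$.
\item[ii)] If $S\subset A(\tau,2\tau)\setminus A(r/2,9r)$, then $\osc_{A(r,8r)}u_S=\cO\bigl(\sigma_r\min\{r/\tau,\tau/r\}^{1/2}\bigr)$.
\item[iii)] $\sup_{R^\pm}|u_{S^\pm}-v_r|+\sup_{R^\pm}|u_{S^\mp}|=\cO(\sigma_r)$.
\item[iv)] $\bbE\,v_r(x)v_r(x')\ge-C\sigma_r^2$ for all $x,x'$.
\item[v)] If $N_0/N\le r\le r_0$, there is $\varphi$ supported in $S^-$ with $\|\varphi\|_{L^2}\le C$ and $\sup_{R^-}q*\varphi-\inf_{R^+}q*\varphi\le-\sigma_r$.
\end{itemize}
\end{lemma}

From now on $\eps\le\eps_0$, and scales lie in $[1/N,1/10]$. A family $\Gamma$ is \emph{$\delta$-likely at scale $t$} if
$$\bbP\bigl(\log\Mod_{v_t}\Gamma\ge-\sigma_t/\delta\bigr)\ge\delta.$$
A scale $r$ is \emph{$\delta$-good} if the circuits of $A(r,2r)$ are $\delta$-likely at scale $r$. By Lemma \ref{l:mod}(iii) and symmetry, this means that $\bbP(\log\cp_{v_r}(z,r)\le\sigma_r/\delta)\ge\delta$.

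\begin{lemma}\label{l:rules}
\begin{itemize}
\item[i)] If $m$ families are $\delta$-likely at scale $t$ and glue to $\Gamma$, then $\Gamma$ is $\delta'(\delta,m)$-likely at scale $t$.
\item[ii)] Let $\Gamma$ lie in a ball of radius $8r$ and be $\delta$-likely at scale $r$. If $t\ge r$ and $(t/r)^\eps\le2$, then $\Gamma$ is $\delta'(\delta)$-likely at scale $t$.
\item[iii)] If $r$ is $\delta$-good and $4r\le t\le Mr$, then the circuits of $A(t,2t)$ are $\delta'(\delta,M)$-likely at scale $r$. If also $M^\eps\le2$, then $t$ is $\delta''(\delta,M)$-good.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Pitt's theorem \cite{Pit82} says that increasing functions of a Gaussian vector with non-negative covariances are non-negatively correlated. By discretization it applies to the moduli of a continuous field. Let $Z$ be an independent standard normal variable. By Lemma \ref{l:prior}(iv), the field $\tilde v=v_t+C\sigma_tZ$ has non-negative covariance. Each event $\{\log\Mod_{\tilde v}\Gamma_i\ge-\sigma_t/\delta\}$ has probability at least $\delta/2$, so their intersection has probability at least $(\delta/2)^m$. Remove an event $\{Z>M\}$ of at most half this probability, and use Lemma \ref{l:mod}(ii) and $\sigma_t\ge1$.

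(ii) The field $v_t-v_r$ is independent of $v_r$. It is non-negative at the centre of the ball with probability at least $1/2$, and its oscillation on the ball is $\cO(\sigma_r)$. With probability at least $1/4$ it is therefore bounded below there by $-C\sigma_r\ge-2C\sigma_t$.

(iii) Cover the circle of radius $3t/2$ by at most $CM$ balls $B(z_i,r)$ centred on it. Choose a circuit of each $A(z_i;r,2r)$. The outer boundary of the union of their interiors contains a circuit of $A(t,2t)$. Now apply (i), and then (ii).
\end{proof}

\begin{lemma}\label{l:one}
Let $r\in[N_0/N,r_0]$ be $\delta$-good and let $M\ge0$. For every Borel set $T\supset A(r/2,9r)$,
$$\bbP\bigl(\Theta_r(u_T)\le-M\sigma_r\bigr)\ge c(\delta,M)>0.$$
\end{lemma}

\begin{proof}
Here $c$ and $C$ depend on $\delta$. By Lemma \ref{l:rules}(iii), each of the events $\{\log\cp_{v_r}(z,r)\le C\sigma_r\}$ and $\{\log\cp_{-v_r}(z,4r)\le C\sigma_r\}$ has probability at least $c$. By Lemma \ref{l:prior}(iii) this remains true, with other constants, when $v_r$ is replaced by $u_{S^-}$ in the first event and by $u_{S^+}$ in the second. The two new events are independent. On their intersection,
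$$\Theta_r(u_T)\le2C\sigma_r+\sup_{R^-}|u_{S^+}|+\sup_{R^+}|u_{S^-}|+\osc_{A(r,8r)}u_{T\setminus A(r/2,9r)}.$$
The last three terms are $\cO(\sigma_r)$, by Lemma \ref{l:prior}(iii) and by Lemma \ref{l:prior}(ii) summed over dyadic $\tau$. Hence $\bbP(\Theta_r(u_T)\le C'\sigma_r)\ge c'$.

Now add $\psi=(C'+M)\varphi$ to $W$, with $\varphi$ from Lemma \ref{l:prior}(v). By \eqref{eq:shift} this lowers $\Theta_r(u_T)$ by at least $(C'+M)\sigma_r$. By the Cameron--Martin formula and Cauchy--Schwarz, the translate by $\psi$ of an event of probability $c'$ has probability at least $c'^2\exp(-\|\psi\|_{L^2}^2)$.
\end{proof}

We next show that many concentric annuli shield at once, even after conditioning on noise which lies outside them.

\begin{proposition}\label{p:many}
Let $J\subset[N_0/N,r_0]$ consist of $n\ge1$ scales which are $\delta$-good and differ pairwise by a factor of at least $100$. Let $U$ be a Borel set disjoint from $A(z;r/2,9r)$ for all $r\in J$, and let
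$$H=\#\{r\in J:\Theta_r(u^N)\le-2\sigma_r\}.$$
For every $L\ge1$ there are $c,C>0$, depending on $\delta$ and $L$, such that
$$\bbP(H\le cn\mid\cF_U)\le C\e^{-cn}$$
outside an $\cF_U$-measurable event of probability at most $\e^{-Ln}$. In particular $\bbP(H\le cn)\le C\e^{-cn}$.
\end{proposition}

\begin{proof}
Let $J'\subset J$ and $\Lambda\ge1$. For $r\in J'$ let $S_r$ be a Borel set disjoint from $A(r/2,9r)\cup A(r/\Lambda,\Lambda r)$. We first claim that
\begin{equation}\label{eq:expmom}
\bbE\exp\Bigl(\Lambda^{1/2}\sum_{r\in J'}\sigma_r^{-1}\osc_{A(r,8r)}u_{S_r}\Bigr)\le\e^{C_*|J'|},
\end{equation}
with $C_*$ independent of $\Lambda$. For dyadic $\tau$, let $Y_\tau$ be the exponent in \eqref{eq:expmom} with each $S_r$ replaced by $S_r\cap A(\tau,2\tau)$. These variables are independent, and their sum dominates the exponent. By Lemma \ref{l:prior}(ii), $Y_\tau=\cO(a_\tau)$ with
$$a_\tau=\Lambda^{1/2}\sum_r\min\{r/\tau,\tau/r\}^{1/2},$$
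where only those $r\in J'$ occur for which the minimum is at most $2/\Lambda$. Summing geometric series gives $a_\tau\le C$ and $\sum_\tau a_\tau\le C|J'|$. Thus $\bbE\e^{Y_\tau}\le\e^{Ca_\tau}$, which proves the claim.

Apply \eqref{eq:expmom} with $J'=J$, $\Lambda=1$ and $S_r=U$, and put $M=2(C_*+L)$. Outside an event of probability at most $\e^{-Ln}$, at least $n/2$ of the scales satisfy
$$\osc_{A(r,8r)}u_U\le M\sigma_r.$$
Condition on such a realization of the noise in $U$. Let $c_1=c(\delta,M+3)$ be the constant of Lemma \ref{l:one}, and choose $\Lambda\ge9$ with $(C_*+1)\Lambda^{-1/2}\le c_1/4$. Among the scales just found, select a set $J'$ of $n'\ge n/(C\log\Lambda)$ which differ pairwise by a factor greater than $\Lambda^2$.

The sets $T_r=A(r/\Lambda,\Lambda r)\setminus U$, $r\in J'$, are disjoint. By Lemma \ref{l:one} and the Chernoff bound, at least $c_1n'/2$ of these scales satisfy $\Theta_r(u_{T_r})\le-(M+3)\sigma_r$, except with probability $\e^{-c_1n'/8}$. Let $S_r$ be the complement of $U\cup T_r$. By \eqref{eq:expmom}, at most $c_1n'/4$ of the scales have $\osc_{A(r,8r)}u_{S_r}>\sigma_r$, except with probability $\e^{-n'}$. Both statements involve only noise outside $U$, so they hold conditionally. Since $u^N=u_{T_r}+u_U+u_{S_r}$, inequality \eqref{eq:shift} then gives $H\ge c_1n'/4$. The last assertion is the case $U=\emptyset$.
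\end{proof}

\subsection{All scales are good}

\begin{proposition}\label{p:rsw}
There are $\eps_1,\delta_*>0$ such that, for $\eps\le\eps_1$, every $r\in[4/N,r_0]$ is $\delta_*$-good.
\end{proposition}

\begin{proof}
The quantity $\alpha_t$ below and the constructions of Step 1 are adapted from \cite{Tas16}. In this proof ``likely'' means $\delta$-likely with $\delta$ depending only on $\gamma$.

Let $\Gamma_t[a,b]$ be the family of paths in $[-t,t]^2$ from the left side to $\{t\}\times[a,b]$. Lemma \ref{l:mod}(iv) and symmetry give
\begin{equation}\label{eq:square}
\bbP\bigl(\Mod_{v_t}\Gamma_t[-t,t]\ge1\bigr)\ge\tfrac12 .
\end{equation}
Define
$$\alpha_t=\sup\Bigl\{\alpha\in[0,t/2]:\ \bbP\bigl(\Mod_{v_t}\Gamma_t[\alpha,t]\ge\tfrac1{10}\bigr)\ge\tfrac18\Bigr\}.$$
The set contains $0$, by \eqref{eq:square} and Lemma \ref{l:mod}(i). Thus $\Gamma_t[0.9\alpha_t,t]$ is likely at scale $t$. Moreover,
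\begin{equation}\label{eq:pin}
\text{if }\alpha_t<\beta\le t/2,\text{ then }\Gamma_t[0,\beta]\text{ is likely at scale }t.
\end{equation}
Indeed, on the event in \eqref{eq:square}, one of $\Gamma_t[0,\beta]$, $\Gamma_t[\beta,t]$ and their two reflections has modulus at least $1/4$. For $\Gamma_t[\beta,t]$ this has probability less than $1/8$, so for $\Gamma_t[0,\beta]$ it has probability at least $1/8$.

A bounded number of translates and rotations of the lengthwise crossings of a $4t\times3t$ rectangle glue to the circuits in $[-13t,13t]^2\setminus(-10t,10t)^2$. This set lies in $A(0;10t,20t)$. By Lemma \ref{l:rules}, if these crossings are likely at scale $t$ or $3t/2$, then $10t$ is good with a constant depending only on $\gamma$. The same follows from crossings of a $4t\times2t$ rectangle.

\smallskip
\emph{Step 1. There is $\delta_0\in(0,1/3]$ such that $10t$ is $\delta_0$-good whenever $\alpha_{3t/2}<1.8\,\alpha_t$.}

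Put $a=0.9\alpha_t$. Take one path from each of the four images of $\Gamma_t[a,t]$ under reflections in the axes, and a vertical crossing of $[-t,t]^2$. All five families are likely. The union $Y$ of the paths is connected. It touches each vertical side of the square at a height at least $a$ and at a height at most $-a$.

Suppose first that $\alpha_t\ge t/4$, so that $a>t/5$. Take such a set in each of the translates of the square by $(0,jt/5)$, $0\le j\le20$. Each contains a path in the strip $|x_1|\le t$ with both ends on the line $x_1=t$. The open intervals between these ends cover $[0,4t]$. In a minimal subcover the ends of consecutive intervals interlace, so the corresponding paths meet. We obtain a lengthwise crossing of $[-t,t]\times[0,4t]$.

Suppose instead that $\alpha_t<t/4$. Then $\alpha_{3t/2}<2a<3t/4$, so $\Gamma_{3t/2}[0,2a]$ is likely at scale $3t/2$ by \eqref{eq:pin}. Translate this family by $(-t/2,-a)$. Its paths now lie in $\{x_1\le t\}$ and run from the line $x_1=-2t$ to $\{t\}\times[-a,a]$, so they meet $Y$. The same holds for the reflected family in the line $x_1=0$. The seven families glue to the lengthwise crossings of $[-2t,2t]\times[-3t/2-a,3t/2-a]$. In both cases Lemma \ref{l:rules} completes the step.

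\smallskip
\emph{Step 2. There is a constant $M$ with the following property. If $M^\eps\le2$, $r$ is $\delta_0$-good and $10Mr\le r_0$, then $\alpha_t\ge r$ for some $t\in[4r,Mr]$.}

Suppose that $\alpha_t<r$ throughout this interval. For each such $t$ the family $\Gamma_t[0,r]$ is likely at scale $t$, by \eqref{eq:pin}. So is its reflection in the line $x_1=t$. By Lemma \ref{l:rules}(ii), so are the circuits of $A((t,0);r,2r)$. These three families glue to the lengthwise crossings of $[-t,3t]\times[-t,t]$. Hence all scales in $[40r,10Mr]$ are $\delta_1$-good, with $\delta_1$ \emph{independent of $M$}.

Now fix $t=Mr$ and $z=(t,0)$. Apply Proposition \ref{p:many} to the scales $100^jN_0r\le M^{1/2}r$, $j\ge1$. If $M$ is large, then with probability at least $7/8$ one of them, say $r'$, satisfies $\Theta_{r'}(u^N)\le-2\sigma_{r'}$. By Lemma \ref{l:prior}(i), the oscillation of $u^N-v_t$ on $B(z,8M^{1/2}r)$ is at most $\sigma_t$ with probability at least $7/8$, again for large $M$. We fix such an $M\ge64$. With probability at least $3/4$, we then have $\Theta_{r'}(v_t)\le0$ for some $r'\in[r,t/8]$.

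On this event, Lemma \ref{l:mod}(iii) shows that the circuits of $A(z;4r',8r')$ have modulus at least
$$\cp_{v_t}(z,r')\ge\Mod_{v_t}\Gamma_t[-r,r].$$
Follow a path of $\Gamma_t[-r,r]$ until it meets such a circuit, and then follow the circuit until it meets the line $x_1=t$. The result belongs to $\Gamma'=\Gamma_t[r,t]\cup\Gamma_t[-t,-r]$. By Lemma \ref{l:mod}(i) and (ii),
$$\Mod_{v_t}\Gamma_t[-t,t]\le5\Mod_{v_t}\Gamma'\le10\max\bigl\{\Mod_{v_t}\Gamma_t[r,t],\Mod_{v_t}\Gamma_t[-t,-r]\bigr\}.$$
With \eqref{eq:square} and symmetry, this gives $\bbP(\Mod_{v_t}\Gamma_t[r,t]\ge1/10)\ge1/8$. Thus $\alpha_t\ge r$, a contradiction.

\smallskip
\emph{Step 3. Iteration.} Let $r,t$ be as in Step 2, so that $\alpha_t\ge t/M$, and put $t_j=(3/2)^jt$. Since $\alpha_{t_j}\le t_j/2$, the inequality $\alpha_{t_{j+1}}\ge1.8\,\alpha_{t_j}$ fails for some $j\le C\log M$. By Step 1 there is therefore a constant $M'\ge10M$ such that each $\delta_0$-good scale $r\le r_0/M'$ is followed by another in $[40r,M'r]$.

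Choose $\eps_1\le\eps_0$ with $(4M')^{\eps_1}\le2$. The scale $1/N$ is $\delta_0$-good, because $v_{1/N}=0$ and $\cp_0=2\pi/\log2<\e^3$. By induction, for every $t\in[4/N,r_0]$ there is a $\delta_0$-good scale in $[t/(4M'),t/4]$. Lemma \ref{l:rules}(iii) finishes the proof.
\end{proof}

\subsection{Measurements of the flux}\label{ssec:flux}

Assume now that $\eps\le\eps_1$. Write $q=\sum_\lambda q_\lambda$, where $\lambda=1,2,4,\dots$ is less than $2N$ and $q_\lambda$ contains the modes with $\lambda/2<|k|_\infty\le\min\{\lambda,N\}$. Appendix A shows that, for $x\in[-\pi,\pi]^2$ and $j=0,1$,
\begin{equation}\label{eq:block}
|\nabla^jq_\lambda(x)|\le C\lambda^{1+\eps+j}w_\lambda(x),\qquad
w_\lambda(x)=\frac1{(1+\lambda|x_1|)(1+\lambda|x_2|)} .
\end{equation}
We extend $w_\lambda$ periodically. Note that $\int w_\lambda\le C\lambda^{-2}\log^2(2\lambda)$, and that $w_\lambda\le C\lambda^{-1/2}$ outside $B(0,\lambda^{-1/2})$.

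We reveal the noise in the following order. Translate the fundamental square by a uniform random vector $\zeta$, independent of $W$. Divide it into $101^2$ equal cells, divide each of these in the same way, and continue until the side $d_j=2\pi\,101^{-j}$ is less than $1/N$. Order the children of each cell with the central one first, and order the smallest cells lexicographically. Let $U_z$ be the union of the smallest cells up to and including the one which contains $z$.

Call $j$ \emph{central for $z$} if the cell of side $d_j$ containing $z$ is the central child of its parent. For fixed $z$ these events are independent, each with probability $101^{-2}$. If $j$ is central, the rest of the parent is disjoint from $U_z$. In particular,
\begin{equation}\label{eq:fresh}
U_z\cap A(z;r/2,9r)=\emptyset\qquad\text{for }r=4d_j .
\end{equation}

Let $F$ be a Lipschitz $C^1$ function of $u^N$ whose derivative is $h\mapsto\int h\,\ud m$, for a random signed measure $m$. Its gradient with respect to $W$ is $q*m$. For fixed $\zeta$, write $F-\bbE F$ as a sum of martingale increments, one for each smallest cell. Apply the Gaussian Poincar\'e inequality, in the noise of that cell, to each increment. This gives
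$$\Var F\le\int_{\TT^2}\bbE\bigl(\bbE[q*m(z)\mid\cF_{U_z}]^2\bigr)\,\ud z.$$
Averaging over $\zeta$ and using Minkowski's inequality, we obtain
\begin{equation}\label{eq:var}
(\Var F)^{1/2}\le\sum_\lambda\|m\|_\lambda,\qquad
\|m\|_\lambda^2=\int_{\TT^2}\bbE\bigl(\bbE[q_\lambda*m(z)\mid\cF_{U_z}]^2\bigr)\,\ud z .
\end{equation}
Here and below the inner expectation is taken with $\zeta$ fixed, and the outer one includes $\zeta$.

For a random probability measure $m$, independent of $\zeta$, put $V_\lambda(z)=\bbE[w_\lambda*m(z)\mid\cF_{U_z}]$. Then $0\le V_\lambda\le1$ and
\begin{equation}\label{eq:V}
\|m\|_\lambda^2\le C\lambda^{2+2\eps}\int\bbE V_\lambda^2\,\ud z,\qquad
\int\bbE V_\lambda\,\ud z\le C\lambda^{-2}\log^2(2\lambda).
\end{equation}
In particular $\|m\|_\lambda\le C\lambda^\eps\log(2\lambda)$.

By the variational principle, the derivative of $\log Q_D(u^N)$ is the probability measure
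$$m_D(\ud x)=Q_D(u^N)^{-1}\e^{u^N}|\nabla p^N|^2\,\ud x.$$
For this measure we gain a power of $\lambda$ which does not depend on $\eps$.

\begin{proposition}\label{p:gain}
There are $\kappa\in(0,1/2]$ and $C$, independent of $D$ and of $\eps\le\eps_1$, such that
\begin{equation}\label{eq:gain}
\|m_D\|_\lambda\le C\lambda^{\eps-\kappa/2}\log(2\lambda)\qquad\text{for }\lambda\ge r_D^{-4}.
\end{equation}
\end{proposition}

\begin{proof}
We may assume that $\lambda$ is large. Since $\lambda<2N$, the interval $[\lambda^{-1/2},\lambda^{-1/4}]$ then lies in $[N_0/N,\min\{r_0,r_D\}]$. Fix $z$. Let $J$ be the set of scales $4d_j$ in this interval for which $j$ is central for $z$. By the Chernoff bound, $|J|\ge c_2\log\lambda$ except for a set of $\zeta$ of probability at most $C\lambda^{-c}$.

Fix $\zeta$ outside this set. By \eqref{eq:fresh} and Proposition \ref{p:rsw}, we can apply Proposition \ref{p:many} with $U=U_z$, $\delta=\delta_*$ and $L=\max\{1,3/c_2\}$. Iterating \eqref{eq:decay} gives $m_D(B(z,\lambda^{-1/2}))\le\e^{-2H}$. Hence, outside an event of probability at most $\lambda^{-3}$,
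$$V_\lambda(z)\le\bbE[\e^{-2H}\mid\cF_{U_z}]+C\lambda^{-1/2}\le C\lambda^{-\kappa}.$$
For the exceptional $\zeta$ we use $V_\lambda^2\le V_\lambda$, and the fact that the mean of $V_\lambda(z)$ over $W$ does not depend on $\zeta$. After decreasing $\kappa$ if necessary,
$$\bbE V_\lambda(z)^2\le C\lambda^{-\kappa}\,\bbE V_\lambda(z)+\lambda^{-3}.$$
Now integrate in $z$ and use \eqref{eq:V}.
\end{proof}

We fix $s_*=1-\min\{\eps_1,\kappa/4\}$, and assume from here on that $s_*\le s\le1$.

\begin{proof}[Proof of \eqref{eq:flux}]
The bounds \eqref{eq:gain} are summable over dyadic $\lambda$. For the finitely many $\lambda<r_D^{-4}$ we use the bound following \eqref{eq:V}. Thus \eqref{eq:var} gives $\Var\log Q_D(u^N)\le C(D)$ for every admissible $D$, and in particular for annuli.

Fix $r\le r_0$. For $N\ge4/r$, Proposition \ref{p:rsw} and the bound $\|u^{1/r}\|_\infty=\cO(C(r))$ give
$$\bbP\bigl(\log\cp_{u^N}(z,r)\le C(r)\bigr)\ge\delta_*/2.$$
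With the variance bound and Chebyshev's inequality, this bounds the mean from above. By symmetry,
\begin{equation}\label{eq:capbound}
\bbE\bigl(\log\cp_{\pm u^N}(z,r)\bigr)_+^2\le C(r).
\end{equation}
For $N<4/r$ this follows directly from the bound on $\|u^N\|_\infty$. Finally, apply \eqref{eq:chain} with $x\in\Omega_0$, $x'\in\Omega_1$ and a small $r$ depending on $D$. It bounds $|\log Q_D(u^N)|$ by a constant plus finitely many of the positive parts in \eqref{eq:capbound}.
\end{proof}

\subsection{Measurements of the pressure}

\begin{proof}[Proof of \eqref{eq:flat}]
We may assume that $r$ is small. Since $r\ge1/N$, the interval $[r^{1/2},r^{1/4}]$ then lies in $[N_0/N,\min\{r_0,r_D\}]$. Let $J$ consist of the powers of $1/100$ in this interval. Apply Proposition \ref{p:many} to $-u^N$, which has the same law as $u^N$. Except with probability $Cr^{c}$, at least $c\log(1/r)$ scales $t\in J$ satisfy
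$$\Theta_t(-u^N)\le-2\sigma_t\le-2r^{-\eps/4}.$$
Since $0\le p^N\le1$, iteration of the second inequality in \eqref{eq:decay} gives \eqref{eq:flat}. This completes the proof of Theorem \ref{t:forward}.
\end{proof}

\section{The posterior measure for the elliptic problem}\label{sec:post}

\subsection{Well-posedness and weak limits}

\begin{theorem}\label{t:post}
Let $\gamma>0$ and $s_*(\gamma)\le s\le1$. Consider the data \eqref{eq:obs}, with measurements of type a) or b). Let $D$ be admissible and $p^N=p_D(\cdot\,;u^N)$. For $|y|,|y'|\le R$,
$$\dhh(\mu^{y,N},\mu^{y',N})\le C|y-y'|,\qquad \bbE^{\mu^{y,N}}|\log Q_D(u^N)|^2\le C,$$
with $C$ independent of $N$. Every sequence $N\to\infty$ has a subsequence along which $(u,\cG^N(u),p^N)$ converges in law under the prior, in $X\times\R^K\times L^2(\TT^2)$, to some $(u,G,p)$. Along any such subsequence the following hold.
\begin{itemize}
\item[i)] For every $y$, $\nu^{y,N}$ converges weakly on $X$ to the measure $\mu^y$ of \eqref{eq:lim}. This measure is equivalent to $\mu_0$ and is locally Lipschitz in $y$ in the Hellinger metric.
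\item[ii)] For every $y$, the posterior mean and covariance function of $p^N$ converge uniformly to $\eta$-H\"older functions. The limiting mean equals $0$ on $\Omega_0$ and $1$ on $\Omega_1$.
\item[iii)] $\mu^y\ne\mu_0$ for almost every $y$.
\item[iv)] If $s<1$, then almost surely, for almost every $z$, the essential oscillation of $p$ on $B(z,r)$ tends to zero faster than every power of $r$.
\end{itemize}
\end{theorem}

Part (iii) applies even to a single pressure reading. Part (iv) shows that the limit lies outside the classical theory: $p$ is not constant, yet its approximate gradient vanishes almost everywhere, so $p\notin W^{1,1}(\TT^2)$.

\begin{proof}[Proof of Theorem \ref{t:post}]
Assumption \ref{asp}(i) follows from \eqref{eq:flux} and the maximum principle. To check Assumption \ref{asp}(ii), suppose that along some subsequence the law of $l_1(u^N+P^Nh)$ tends to the same probability measure $\pi$ for every smooth $h\in X$. Note that $P^Nh\to h$ uniformly.

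If $l_1$ is a log flux, take $h=1$ on $D_1$, adjusted inside a reservoir to have zero average. Then $\pi$ is invariant under translation by one, which is impossible.

If $l_1$ is the pressure at $x_1$, join $x_1$ to the reservoir $\Omega_1$ of $D_1$ by a path which avoids $\Omega_0$. Choose the balls in \eqref{eq:chain} so small that the closed doubled balls along the path are disjoint from those along $\partial\Omega_0$. Given $M$, take a smooth $h$ equal to $M$ on the former and to $0$ on the latter, and subtract its average. Then
$$\bigl(1-l_1(u^N+P^Nh)\bigr)^2\le\e^{-M+o(1)}\Bigl(\sum_j\cp_{u^N}(z_j',r)\Bigr)\Bigl(\sum_i\cp_{-u^N}(z_i,r)^{1/2}\Bigr)^2 .$$
The sums do not depend on $M$, and they are tight by \eqref{eq:capbound}. Letting $N\to\infty$ and then $M\to\infty$ shows that $\pi$ is the point mass at $1$. Exchanging the reservoirs shows that it is the point mass at $0$, a contradiction.

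Theorem \ref{t:abs} and \eqref{eq:flux} now give the two uniform bounds, and parts (i) and (iii).

Let $p^N_r$ be the moving average of $p^N$ over balls of radius $r$. For fixed $r$ it lies in a deterministic compact subset of $L^2$. By Theorem \ref{t:forward}, $\bbE\|p^N-p_r^N\|_{L^2}^2\le Cr^\eta$ for $N\ge1/r$. Hence the laws of $p^N$ are tight in $L^2$, and the required subsequences exist.

Along such a subsequence the bounded functions $\bbE^{\mu^{y,N}}p^N(x)$ and $\bbE^{\mu^{y,N}}p^N(x)p^N(x')$ converge weakly in $L^2$. Since the posterior densities are bounded,
$$\bbE^{\mu^{y,N}}|p^N(x)-p^N(x')|\le C(|x-x'|+1/N)^\eta.$$
So the convergence is uniform and the limits are H\"older continuous. This proves (ii).

Finally, the essential oscillation on a ball is lower semicontinuous on $L^2$. Therefore \eqref{eq:flat} holds for $p$, for all $r\le1$. The Borel--Cantelli lemma along dyadic $r$ and Fubini's theorem give (iv).
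\end{proof}

\subsection{Recovery of the log permeability}

We now let the number of measurements grow. For an integer $n\ge100$ let $z_1,\dots,z_{n^2}$ be the points of the grid $(2\pi/n)\Z^2$ in $\TT^2$. We observe the flux across a small annulus about each of them:
\begin{equation}\label{eq:tests}
y_i=\log\cp_{u^N}(z_i,1/n)+\xi_i,\qquad \xi\sim\cN(0,I).
\end{equation}

\begin{theorem}\label{t:contr}
Let $\gamma>0$ and $s_*(\gamma)\le s\le1$. Let $u\sim\mu_0$ and let $y$ be given by \eqref{eq:tests}. There are $\beta,C>0$, depending only on $\gamma$, such that for all $N\ge n$
$$\bbE\int_X\|u'-u\|_{H^{-1}}^2\,\mu^{y,N}(\ud u')\le Cn^{-\beta}.$$
\end{theorem}

\begin{proof}
The left side is twice the mean square error of the posterior mean. It therefore suffices to find one estimator with this accuracy. Let $\phi$ be a real Fourier basis function with wavenumber $0<|k|_\infty\le n^{1/5}$. We estimate $(u,\phi)$ by $4\pi^2n^{-2}\sum_i\phi(z_i)y_i$. The noise contributes variance at most $Cn^{-2}$. The remaining error is
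$$F=\frac{4\pi^2}{n^2}\sum_i\phi(z_i)\log\cp_{u^N}(z_i,1/n)-(u^N,\phi).$$
It has mean zero, by stationarity and because $\sum_i\phi(z_i)=0$. Its derivative is
$$m=\frac{4\pi^2}{n^2}\sum_i\phi(z_i)m_i-\phi\,\ud x,$$
where $m_i$ is the measure $m_D$ of the $i$th annulus. We use \eqref{eq:var}.

Each $m_i$ is a probability measure supported within $2/n$ of $z_i$. Hence
$$\Bigl|\int f\,\ud m\Bigr|\le Cn^{-1}\bigl(\|\nabla f\|_\infty+n^{1/5}\|f\|_\infty\bigr).$$
By \eqref{eq:block}, the terms with $\lambda\le2n^{1/5}$ contribute at most $Cn^{-1/2}$ to \eqref{eq:var}.

For $\lambda>2n^{1/5}$ we have $q_\lambda*\phi=0$, and we claim that $\|m\|_\lambda\le C\lambda^{\eps-\kappa/2}\log(2\lambda)$. The annuli have $r_D=1/(20n)$, so for $\lambda\ge(20n)^4$ this follows from Proposition \ref{p:gain} and the triangle inequality. For smaller $\lambda$, the probability measure $\bar m=n^{-2}\sum_im_i$ satisfies
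$$\bar m(B(z,\lambda^{-1/2}))\le C(\lambda^{-1}+n^{-2})\le C\lambda^{-1/2}.$$
Thus $w_\lambda*\bar m\le C\lambda^{-1/2}$. Since $|q_\lambda*m|\le C\lambda^{1+\eps}w_\lambda*\bar m$, the claim follows as in \eqref{eq:V}.

Summing over $\lambda$, and using $\eps\le\kappa/4$, gives $(\bbE F^2)^{1/2}\le Cn^{-\kappa/25}$. We estimate all higher modes by zero. The mean square error in $H^{-1}$ is then at most
$$Cn^{-2\kappa/25}\sum_{0<|k|_\infty\le n^{1/5}}|k|^{-2}+C\sum_{|k|_\infty>n^{1/5}}|k|^{-2-2s}\le Cn^{-\kappa/25}.\qedhere$$
\end{proof}

\section{Conclusion}\label{sec:concl}

For planar flow between two reservoirs, the truncated Bayesian problem stays non-degenerate for a range of priors below the threshold $s=d/2$. The log flux is tight without renormalization, the posterior and the pressure statistics have subsequential limits, and flux data still identify the log permeability.

Several questions remain. We have not shown that the limit is unique, or that $G$ in \eqref{eq:lim} is a function of $u$. The proof uses two dimensions and the absence of sources in an essential way. It also gives no useful value of $s_*$. The covariance of the prior decays with exponent $2-2s$, and long-range correlations are predicted to govern planar percolation when this exponent is less than $3/2$ \cite{Wei84}. This suggests, only heuristically, that \eqref{eq:flux} holds for all $s>1/4$.

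\appendix
\renewcommand{\theequation}{A-\arabic{equation}}
\setcounter{equation}{0}
\section*{Appendix A}

We prove \eqref{eq:block} and Lemma \ref{l:prior}. Here $q_\lambda$ denotes any part of $q$ with modes $a<|k|_\infty\le b$, where $\lambda/2\le a\le b\le\lambda$. This allows a dyadic block to be cut at an arbitrary wavenumber.

The index set of a block is a union of at most four rectangles. On each, the multiplier $|k|^{-s}$ has derivatives of order $i$ bounded by $C\lambda^{-s-i}$. Sums of $\e^{ik_1x_1}$ over intervals of length at most $3\lambda$ are bounded by $C\lambda/(1+\lambda|x_1|)$. Summation by parts in each variable gives \eqref{eq:block} for $j=0$. The multipliers $k_i|k|^{-s}$ give the case $j=1$. In the same way, a block with multiplier $|k|^{-2s}$ is bounded by $C\lambda^{2\eps}w_\lambda$.

We also use a standard consequence of Dudley's entropy bound and the Borell--TIS inequality \cite{AT07}. Let $R$ be one of $B(8r)$, $A(r,8r)$ and $R^\pm$. Let $f$ be a smooth centred Gaussian field with $\bbE f^2\le b^2$ and $\bbE|\nabla f|^2\le\lambda^2b^2$ on $R$. Then
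\begin{equation}\label{eq:dudley}
\osc_Rf=\cO\bigl(b\,g(\lambda r)\bigr),\qquad \sup_R|f|=\cO\bigl(b+b\,g(\lambda r)\bigr),
\end{equation}
where $g(x)=\min\{x,\log^{1/2}(2+x)\}$.

\begin{proof}[Proof of Lemma \ref{l:prior}]
(i) For $q_\lambda*W$ we can take $b=C\lambda^\eps$. The sum of $\lambda^{1+\eps}r$ over dyadic $\lambda\le2/t$ is at most $C\sigma_tr/t$.

(ii) Let $S\subset A(\tau,2\tau)$ be at distance at least $r/2$ from $R$, and put $d=\max\{r,\tau\}$. For $x\in R$ the set $x-S$ is at distance at least $cd$ from the origin. Each of its coordinate projections has measure at most $4\tau$. Splitting it according to which coordinate is larger, we find
$$\int_Sw_\lambda(x-x')^2\,\ud x'\le C(\lambda d)^{-2}\,\tau/\lambda .$$
By \eqref{eq:block}, the bound \eqref{eq:dudley} applies to $q_\lambda*(\mathbf 1_SW)$ with
\begin{equation}\label{eq:b}
b=C\sigma_r(\lambda r)^{\eps-1/2}\min\{r/\tau,\tau/r\}^{1/2}.
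\end{equation}
The sum of $(\lambda r)^{\eps-1/2}g(\lambda r)$ over dyadic $\lambda$ is bounded, which proves (ii).

(iii) Write $q=q^{\rm lo}+q^{\rm hi}$, cutting at wavenumber $1/r$. Then
$$u_{S^\pm}-v_r=q^{\rm lo}*(\mathbf 1_{S^\pm}W)-q^{\rm hi}*(\mathbf 1_{\TT^2\setminus S^\pm}W),\qquad
u_{S^\mp}=(q^{\rm lo}+q^{\rm hi})*(\mathbf 1_{S^\mp}W).$$
The low blocks have $\lambda\le2/r$ and act on noise in a set of area at most $Cr^2$. For them we can take $b=C\lambda^{1+\eps}r$. The high blocks have $\lambda\ge1/r$ and act on noise at distance at least $r/2$ from $R^\pm$. For them, summing \eqref{eq:b} over dyadic $\tau$, we can take $b=C\sigma_r(\lambda r)^{\eps-1/2}$. In both cases the supremum bounds in \eqref{eq:dudley} sum to $C\sigma_r$.

(iv) Let $h=x-x'\in[-\pi,\pi]^2$. The covariance is a positive constant times
$$\sum_{1/r<|k|_\infty\le N}|k|^{-2s}\cos(k\cdot h).$$
Put $M=\max\{1/r,1/(2|h|)\}$. The terms with $1/r<|k|_\infty\le M$ have $\cos(k\cdot h)\ge1/2$, so we may assume that $M<N$. With $I=\int_{1/r}^M\tau^{2\eps-1}\,\ud\tau$, those terms sum to at least $c(I-1)$. By the block bound, the remaining terms have a sum of modulus at most
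$$C\sum_{\lambda\ge M}\frac{\lambda^{2\eps}}{\lambda|h|}\le C'M^{2\eps}=C'(\sigma_r^2+2\eps I).$$
The claim follows once $2\eps_0C'\le c$.

(v) Let $\varphi_1\ge0$ be smooth, with integral one and support in $\{1/2<|x|<3/5\}$. Put $\varphi_r=r^{-1}\varphi_1((\cdot-z)/r)$. Its $L^2$ norm does not depend on $r$, and its integral is $r$. By the heat kernel representation, the kernel of $(-\Delta)^{-s/2}$ on the torus is $c_s|x|^{s-2}+O(1)$ for $|x|\le1$. Here $c_s\ge c>0$ and the error is bounded, uniformly for $s\in[9/10,1]$.

Points of the support of $\varphi_r$ are within $2.6r$ of every point of $R^-$, and at least $3.4r$ from $R^+$. Hence $f=\gamma(-\Delta)^{-s/2}\varphi_r$, with the zero mode omitted, satisfies
$$\inf_{R^-}f-\sup_{R^+}f\ge c\sigma_r-Cr.$$
The truncation error is
$$\|f-q*\varphi_r\|_\infty\le C\sum_{|k|_\infty>N}|k|^{-s}\,r\,(r|k|)^{-3}\le C\sigma_r(Nr)^{-1}.$$
For $r_0$ small and $N_0$ large, a fixed negative multiple of $\varphi_r$ therefore has the required properties.
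\end{proof}

\end{document}
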